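# Strong selection consistency under stationary Gaussian errors of unknown spectrum: a log-periodogram pseudo-likelihood approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse time series regressions are usually fitted by least squares, and the resulting guarantees deteriorate with the peaks of the spectral densities involved. Generalized least squares avoids this, but its feasible versions rely on a smooth or parametric error spectrum.

We construct a pseudo-likelihood that needs no such regularity. The errors may be any stationary Gaussian process, independent of the design, whose $n\times n$ covariance matrix has eigenvalues in a known range $[1/\Lambda,\Lambda]$. The price of this range is logarithmic in $\Lambda$. For every design we obtain finite-sample confidence sets, posterior contraction and, under a signal condition, strong selection consistency. Suppose further that the $p\ge n$ predictors are stationary Gaussian with spectrum bounded above and below, that at most $\sqrt p$ are active, and that $\Lambda$ is polynomial in $n$. Then, for each error spectrum, the method attains the minimax estimation accuracy of an oracle that knows the spectrum and has of order $n/\log^2 n$ observations. For general designs, some logarithmic loss is unavoidable.

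For stationary Gaussian predictors with bounded variances and spectrum bounded below, a convex relative of the method attains the i.i.d. lasso rate for any independent error sequence of bounded mean square. Finally, we prove strong selection consistency for the graph of a stable vector autoregression driven by mutually independent stationary Gaussian errors, whose spectra need only bounded mass and a positive lower bound.

*MSC2020 subject classifications.* 62M10, 62F15, 62J07, 62M15.

*Key words and phrases.* Bayesian variable selection, serial correlation, generalized least squares, pseudo-likelihood, vector autoregression.

## 1. Introduction

Serial correlation can make unrelated time series look related (Yule (1926), Granger and Newbold (1974)). The danger grows when a few predictors are to be selected from very many. Consider the model

$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

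where $\beta\in\mathbb R^p$ has at most $k$ nonzero entries and the errors are independent of the predictors. The lasso bounds of Basu and Michailidis (2015) involve the peaks $\mathscr M(f_X)$ and $\mathscr M(f_\varepsilon)$ of the two spectral densities. Other analyses restrict the dependence through memory parameters, functional dependence measures or concentration conditions (Kaul (2014), Wu and Wu (2016), Ing (2020)). Exact asymptotics are available for autoregressive predictors with white errors (Tieplova, Lahiry and Barbier (2025)).

Ghosh, Khare and Michailidis (2021) studied a Bayesian pseudo-likelihood that treats the errors as uncorrelated. They proved strong selection consistency, meaning that the posterior probability of the true model tends to one, both for (1) and for vector autoregressions (VAR) with serially uncorrelated errors. Their contraction rate for (1) is $\{(1+\mathscr M(f_\varepsilon))k\log p/n\}^{1/2}$. Their Remark 7.3 observes that $\mathscr M(f_X)$ has left the rate, although it still governs the probability bound.

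This raises the question of whether either peak belongs to the problem. For least squares they do. Let $x_t$ and $\varepsilon_t$ be independent standard white noises, to which we add $U_1\cos t+U_2\sin t$ and $V_1\cos t+V_2\sin t$, respectively, with independent standard normal amplitudes. The least squares error then converges to $(U_1V_1+U_2V_2)/(2+U_1^2+U_2^2)$, which is nonzero almost surely.

A statistician who knew the error spectrum would use generalized least squares (GLS), discarding noisy frequencies and exploiting quiet ones. Feasible GLS estimates the spectrum first. This works for smooth spectra (Hannan (1963)), for a pole at the origin (Hidalgo and Robinson (2002)) and, in high dimensions, for autoregressive errors (Chronopoulos, Chrysikou and Kapetanios (2022)). An unrestricted Toeplitz covariance, however, has $n$ parameters and cannot be estimated consistently from one series. Standard autocorrelation-robust tests can have size one under far smaller covariance models (Preinerstorfer and Pötscher (2016)).

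We show that for Gaussian errors the spectrum need not be estimated. Our pseudo-likelihood is a negative power of the geometric mean of the tapered residual periodogram. The main results are as follows.

1. If the error covariance has eigenvalues in $[1/\Lambda,\Lambda]$, the pseudo-likelihood ratio satisfies an exponential moment inequality for every design (Theorem 4.1). Selection, contraction and confidence statements follow from it.
2. For Gaussian predictors with spectrum bounded above and below, the pseudo-posterior matches an oracle that knows the error spectrum. The cost is a polylogarithmic factor in the sample size when $\Lambda$ is polynomial in $n$ and $k\le\sqrt p$ (for selection, when also $k=O(\log p)$). This holds for each error spectrum separately (Theorem 6.1). For general designs, no method can match the oracle up to a constant (Theorem 6.2).
3. For stationary Gaussian predictors with bounded variances and spectrum bounded below, a convex program attains the i.i.d. lasso rate, with neither peak appearing anywhere (Theorem 5.1).
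4. The pseudo-likelihood also tolerates feedback. It selects the graph of a stable VAR whose mutually independent Gaussian errors are serially correlated, with bounded variances and spectra bounded below (Theorem 7.1).

To our knowledge, adaptation to error spectra of this generality is new even for a fixed number of predictors.

Several ingredients have a history. The averaged log-periodogram is the estimator of innovation variance of Davis and Jones (1968). In the frequency domain, (1) resembles the common mean problem with unknown variances of Neyman and Scott (1948). For that problem, Chierichetti et al. (2014) showed that multivariate observations help, and Compton and Valiant (2024) showed that dimension two already allows nearly the known-variance rate. The latter is the closest precursor of our idea, since stationarity supplies two coordinates, a sine and a cosine, at each frequency. Passing from an exponential moment inequality to posterior concentration is standard (Zhang (2006), Grünwald and Mehta (2020)).

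Sections 2 and 3 set up the model and the pseudo-posterior, and Section 4 states its guarantees. Section 5 treats the convex estimator, Section 6 the comparison with GLS and Section 7 the VAR model. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. A standard complex normal variable has density $\pi^{-1}e^{-|z|^2}$. White noise always means i.i.d. $\mathcal N(0,1)$ variables.

## 2. Model formulation

We write (1) as $y=\mathbf X\beta+\varepsilon$ and let $S$ be the support of $\beta$. The errors are centered and stationary, with spectral measure $F$ defined by $\mathbb E\varepsilon_0\varepsilon_t=\int e^{it\phi}\,dF(\phi)$. Thus white noise has $dF=d\phi/2\pi$. The measure $F$ may have atoms and a singular continuous part. Let $\mathbf\Sigma_m$ be the covariance matrix of $m$ consecutive errors.

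### 2.1. Preliminaries: tapering

Fix $\Lambda\ge n$, put $\ell=\log\Lambda$, and assume throughout that $n\ge200\,\ell$ and $n\ge2$. Define

$$\nu=\lceil8\ell\rceil,\qquad J=\lfloor n/\nu\rfloor,\qquad M=\lfloor J/6\rfloor-1,\qquad\omega=\frac{\pi}{2M+2}.$$

Let $h\in\mathbb R^n$ be the $\nu$-fold convolution of a string of $J$ ones, padded with zeros and scaled so that $\|h\|=1$. Put $H(\phi)=\sum_th_te^{it\phi}$. Since $H(0)\le\sqrt n$,

$$|H(\phi)|\le\sqrt n\Big(\frac{\pi}{J|\phi|}\Big)^{\nu}\le\sqrt n\,3^{-\nu}\le\Lambda^{-8}\qquad\text{for }\omega\le|\phi|\le\pi. \tag{2}$$

For $r\in\mathbb R^n$, let $\hat r(\theta)=\sum_th_tr_te^{-it\theta}$. Angle brackets $\langle\cdot\rangle$ denote the average over $\theta\in\Theta=(\omega,\pi-\omega)$. The error spectrum enters our bounds through its smoothed version

$$f_n(\theta)=\mathbb E|\hat\varepsilon(\theta)|^2=\int|H(\phi-\theta)|^2\,dF(\phi),$$

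which satisfies $\int_0^\pi f_n=\pi\operatorname{Var}(\varepsilon_t)$.

## 3. Bayesian formulation based on the log-periodogram

Give each frequency its own free variance in Whittle's likelihood and maximize over these variances. What remains is the reciprocal of the product of the residual periodogram ordinates. We use a tempered version of this quantity. Let

$$\lambda=\frac{c_0}{\log n},\qquad N=\frac{\lambda M}{2}\asymp\frac{n}{\ell\log n},$$

where $c_0$ is a small absolute constant fixed in Lemma A.2. Define

$$\mathcal L(r)=\exp\{-2N\langle\log|\hat r|\rangle\},\qquad L(b)=\mathcal L(y-\mathbf Xb). \tag{3}$$

The number $N$ acts as an effective sample size. The definition uses nothing about $F$ except $\Lambda$.

The prior $\Pi$ is of spike-and-slab type, with hyperparameters $q\in(0,1]$ and $B\ge1$. A model $T\subseteq\{1,\dots,p\}$ has probability proportional to $q^{|T|}$. Given $T$, the vector $b$ has the uniform law $\pi_T$ on the ball of radius $2B$ in $\mathbb R^T$. There is no cap on $|T|$. The pseudo-posterior is

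$$\Pi(db\mid y)\propto L(b)\,\Pi(db).$$

Theorem 4.1 implies that it is proper almost surely.

## 4. Theoretical results

All quantities may vary with $n$, and all statements in this section hold in finite samples.

**Assumption A1** (Errors). The errors are centered, stationary, Gaussian and independent of $\mathbf X$. The eigenvalues of $\mathbf\Sigma_n$ lie in $[1/\Lambda,\Lambda]$.

**Assumption A2** (Scale and sparsity). We have $|S|\le k$ with $1\le k\le n$, and $\|\beta\|\le B\le\Lambda$. The columns of $\mathbf X$ with $j\in S$ satisfy $\mathbb E\|X_j\|^2\le\Lambda^2$.

**Assumption A3** (Design). One of the following holds, and $\mathcal D$ is defined accordingly.

(i) $\mathbf X$ is any deterministic matrix, and
$$\mathcal D(v)=N\Big\langle\log\Big(1+\frac{|\widehat{\mathbf Xv}|^2}{3f_n}\Big)\Big\rangle .$$

(ii) $\mathbf X$ has the law of $\mathbf X_0+\sqrt\kappa\,\mathbf W$, where $\mathbf X_0$ is arbitrary and $\mathbf W$ is an independent matrix of white noise, and
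$$\mathcal D(v)=N\Big\langle\log\Big(1+\frac{\kappa\|v\|^2}{20f_n}\Big)\Big\rangle .$$

Some comments on these conditions follow.

- Assumption A1 involves no smoothness, mixing or ergodicity. If the variance is bounded and $dF\ge c\,d\phi$, it holds with $\Lambda=O(n)$, whatever poles or atoms $F$ has. It also allows roots polynomially close to the unit circle.
- Case (i) of Assumption A3 covers every exogenous design by conditioning.
- Case (ii) covers all stationary Gaussian predictors whose spectral measure dominates $\kappa\mathbf I\,d\phi/2\pi$. No bound on their spectral peak is needed.
- The function $\mathcal D$ weights each frequency by the inverse of the error spectrum, as GLS does.

**Theorem 4.1** (Likelihood ratio inequality). *Under Assumptions A1 and A3, for every $b\in\mathbb R^p$,*
$$\mathbb E\,\frac{L(b)}{L(\beta)}\le6\,e^{-\mathcal D(b-\beta)}.$$

**Theorem 4.2** (Strong selection consistency). *Let Assumptions A1–A3 hold and let $q\le p^{-3}\Lambda^{-8k}$. Suppose that, for each $j\ge1$,*
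$$\mathcal D(b-\beta)\ge2j\log(1/q) \tag{4}$$
*whenever $b$ has at most $2k$ nonzero entries and vanishes on exactly $j$ coordinates of $S$. Then $\mathbb E\,\Pi(T\ne S\mid y)\le C/\Lambda$.*

**Theorem 4.3** (Estimation rate). *Let Assumptions A1–A3 hold and let $q\le1/p$. With no condition on the signal strength,*
$$\mathbb E\,\Pi\big(\mathcal D(b-\beta)\ge k\log(1/q)+8k\ell\ \big|\ y\big)\le C/\Lambda .$$

The next result uses the mixture construction of Robbins (1970).

**Corollary 4.4** (Confidence sets). *Under Assumption A1 alone, for every design and every $\beta$, the set*
$$\mathcal C_\alpha=\Big\{b:\ L(b)\ge\frac\alpha6\int L\,d\Pi\Big\}$$
*contains $\beta$ with probability at least $1-\alpha$. Under the hypotheses of Theorem 4.3, each fixed $b$ with $\mathcal D(b-\beta)\ge k\log(1/q)+8k\ell+\log(1/\alpha)$ is excluded with probability at least $1-C/\Lambda$.*

**Remark 4.5.** Consider case (ii) and let $\sigma^2=\operatorname{Var}(\varepsilon_t)$. Since $\langle f_n\rangle\le2\sigma^2$, Jensen's inequality gives
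$$\mathcal D(v)\ge N\log\Big(1+\frac{\kappa\|v\|^2}{40\sigma^2}\Big).$$
If $q=1/p$ and $k\log(p\Lambda)\le N$, the contraction radius is therefore at most $C\sigma\{k\log(p\Lambda)/(\kappa N)\}^{1/2}$. If $q=p^{-3}\Lambda^{-8k}$ and $s=\min_{j\in S}|\beta_j|$, then (4) holds once
$$N\min\{\kappa s^2/\sigma^2,\ 1/k\}\ge C(\log p+k\ell).$$

The rate is better when the errors have quiet frequencies. Suppose that they are $r$th differences of white noise, with $r$ and $\kappa$ fixed. Then A1 holds with $\Lambda=n^{2r}$, and $f_n(\theta)\le2(2\theta)^{2r}$ on $\Theta$ by (6) below. The radius becomes $O(\{k\log(pn)/N\}^r)$, although the procedure is told only a polynomial bound $\Lambda$.

We briefly outline the proofs. The taper makes well-separated Fourier coefficients nearly independent and circularly symmetric (Lemma A.1). At one frequency with small signal-to-noise ratio $x$, the increase in the log-modulus has mean of order $x$ and second moment of order $x\log(1/x)$. Tempering by $1/\log n$ lets the mean dominate (Lemma A.2). A real coefficient would give a second moment of order $\sqrt x$, so the pairing of sine and cosine is essential.

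## 5. Estimation of model parameters by convex programming

The criterion (3) is not convex. If one only wants the rate determined by the error variance, a convex criterion suffices, and both the extra logarithms and the Gaussianity of the errors can be dropped.

In this section only, take the triangular taper given by $\nu=2$ and $J=\lfloor n/2\rfloor$. With $\theta_l=2\pi l/n$, define

$$\tilde\beta\in\arg\min_b\ \frac1n\sum_{l=1}^n\Big(\sigma^2+\big|\hat y(\theta_l)-\widehat{\mathbf Xb}(\theta_l)\big|^2\Big)^{1/2}+\mu\|b\|_1,\qquad\mu=C_1\sqrt{\frac{\log p}{n}}, \tag{5}$$

where $C_1$ is a sufficiently large absolute constant.

**Theorem 5.1.** *Let the predictors be centered, stationary and Gaussian, with variances at most one and spectral measure dominating $\kappa\mathbf I\,d\phi/2\pi$. Let $\varepsilon$ be any vector independent of $\mathbf X$ with $\|\varepsilon\|^2\le n\sigma^2$. If $p\ge2$, $|S|\le k$ and $n\ge Ck\log p/\kappa$, then with probability at least $1-3/p$,*
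$$\|\tilde\beta-\beta\|\le\frac{C\sigma}{\kappa}\sqrt{\frac{k\log p}{n}}.$$

For fixed $\kappa$ and $k\le\sqrt p$, this is the minimax rate for i.i.d. data (Raskutti, Wainwright and Yu (2011)). The program treats spectral peaks of the errors as outliers, in the spirit of Huber regression with oblivious contamination (d'Orsi et al. (2021)). The additional difficulty is that the predictors may peak at the same frequencies, and their sample covariances need not concentrate.

## 6. Performance evaluation against generalized least squares

Our evaluation is analytical, and we have not tuned the constants for numerical use. An *$m$-oracle* is any procedure that sees $m$ consecutive observations and knows the laws of the errors and the predictors. Every penalized or Bayesian version of GLS is an example.

**Theorem 6.1** (Optimality for each error spectrum). *Let Assumptions A1 and A2 hold, with $p$ larger than an absolute constant and $k\le\sqrt p$. Let the predictors be centered, stationary and Gaussian, with spectral measure between $\kappa\mathbf I\,d\phi/2\pi$ and $K\mathbf I\,d\phi/2\pi$.*

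*(a) Let $0<\delta\le B/3$. Suppose that some $m$-oracle estimates every $k$-sparse vector of norm at most $B$ to within $\delta$, with probability at least $3/4$. If $q=1/p$ and*
$$N\ge C\,\frac K\kappa\Big(1+\frac{\ell}{\log p}\Big)m,$$
*then $\mathbb E\,\Pi(\|b-\beta\|\ge\delta\mid y)\le C/\Lambda$.*

*(b) Suppose that some $m$-oracle recovers the support of every vector with exactly $k$ nonzero entries, all equal to $s>0$, with probability at least $3/4$. If $q=p^{-3}\Lambda^{-8k}$, $\min_{j\in S}|\beta_j|\ge s$ and*
$$N\ge C\,\frac K\kappa\Big(1+\frac{k\ell}{\log p}\Big)m,$$
*then $\mathbb E\,\Pi(T\ne S\mid y)\le C/\Lambda$.*

Let $K/\kappa$ be bounded, $\Lambda$ polynomial in $n$ and $p\ge n$. Part (a) then says that complete knowledge of the serial correlation is worth at most a factor $O(\log^2n)$ in sample size. Part (b) says the same for selection when $k\log n=O(\log p)$.

The next result shows that, for general predictors, no amount of additional data removes the loss entirely.

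**Theorem 6.2** (A logarithmic loss is unavoidable). *Let $p=1$. For every large $m$ there are a stationary Gaussian predictor, a finite family $\mathcal F$ of stationary Gaussian error laws and a number $\delta>0$ with the following properties.*

*(a) Each law in $\mathcal F$ satisfies Assumption A1 with $\Lambda=n^2$, for every $n\ge2m+1$.*

*(b) Under each law in $\mathcal F$, GLS on $2m+1$ observations has error at most $\delta$ with probability at least $3/4$.*

*(c) For every $n$ and every estimator based on $n$ observations, there are $\beta\in[0,1]$ and a law in $\mathcal F$ under which the error is at least $c\,\delta\sqrt{\log m}$ with probability at least $1/3$.*

We do not claim that the power of the logarithm in Theorem 6.1 is optimal. The predictor in Theorem 6.2 is periodic and lies outside the class considered there.

## 7. Extension to vector autoregressions with serially correlated errors

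Ghosh, Khare and Michailidis (2021) treat feedback and serial correlation separately. When both are present, least squares can be inconsistent even for smooth spectra. For example, let $X_1^t=e_t+e_{t-2}/2$ and $X_2^t=X_1^{t-1}+e'_t$, where $e$ and $e'$ are independent white noises. A lag-one least squares fit finds a spurious edge from the second series to the first, because $X_2^{t-1}$ carries information about $e_{t-2}$.

Let $X^{1-d},\dots,X^n$ be observed from the stationary solution of

$$X^t=\sum_{l=1}^d\mathbf A_lX^{t-l}+\varepsilon^t,$$

and put $\mathcal A(z)=\mathbf I-\sum_l\mathbf A_lz^l$. In this section $d$ and $K\ge1$ are fixed, and constants may depend on them.

**Assumption B1** (Stability). We have $\|\mathbf A_l\|\le K$ for all $l$. For $|z|\le1$, the matrix $\mathcal A(z)$ is invertible and $\|\mathcal A(z)^{-1}\|\le K$.

**Assumption B2** (Errors). The $p$ error series are mutually independent, centered, stationary and Gaussian. Each has variance at most $K$ and spectral measure dominating $K^{-1}d\phi/2\pi$.

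Networks driven by independent colored noise have been studied at the population level by Materassi and Salapaka (2012). The coefficients need not be identified, since a row of $\mathcal A$ can sometimes be multiplied by a scalar filter. Our target is therefore the graph, given by the parent sets
$$S_i=\{j\ne i:(\mathbf A_l)_{ij}\ne0\text{ for some }l\}.$$
Suppose that $|S_i|\le k$, with $k\ge1$, and that $\sum_l(\mathbf A_l)_{ij}^2\ge s^2$ for all $j\in S_i$, where $0<s\le1$.

We treat the rows independently. For row $i$, a set $T_i\not\ni i$ has prior weight $q^{|T_i|}$. The coefficients of all $d$ lags of the series in $T_i\cup\{i\}$ are jointly uniform on the ball of radius $2B$, where $B=\sqrt dK$. We take $\Lambda=n^2$ and apply to the residual series the regularized criterion
$$\mathcal L^+(r)=\exp\{-2N\langle\log(|\hat r|+\Lambda^{-2})\rangle\}.$$

**Theorem 7.1** (Strong selection consistency of the graph). *Let Assumptions B1 and B2 hold and let $q=p^{-3}n^{-28dk}$. There is a constant $C=C(d,K)$ such that, if*
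$$ns^2\ge C(\log p+k\log n)\log^2n,$$
*then $\mathbb E\,\Pi(T_i=S_i\text{ for all }i\mid X)\to1$ as $n\to\infty$, uniformly over all such models.*

For comparison, Assumption A4 of Ghosh, Khare and Michailidis (2021) requires $ns^2\gg k\log p$ with serially uncorrelated errors. Their theorem allows contemporaneous correlation between the error series, which ours does not.

## Appendix: Proofs

Let $V_t=\int e^{it\phi}\,dZ(\phi)$ be a centered stationary Gaussian process, possibly vector valued. Then $\hat V(\theta)=\int H(\phi-\theta)\,dZ(\phi)$. For $\theta\in\Theta$, let $\hat V^\circ(\theta)$ be the same integral restricted to the band $[\theta-\omega,\theta+\omega)$.

These bands lie inside $(0,\pi)$. Hence $\hat V^\circ(\theta)$ is a circularly symmetric complex Gaussian vector, and disjoint bands give independent vectors.

For scalar $V$, write $f_V^\circ=\mathbb E|\hat V^\circ|^2$. By (2),
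$$\mathbb E|\hat V-\hat V^\circ|^2=\mathbb E|\hat V|^2-f_V^\circ\le\Lambda^{-16}\operatorname{Var}(V_t).$$
Assumption A1 gives $1/\Lambda\le f_n\le\Lambda$. Therefore, with $w$ denoting white noise,
$$f_n/2\le f_\varepsilon^\circ\le f_n,\qquad 1-\Lambda^{-16}\le f_w^\circ\le1. \tag{6}$$

**Lemma A.1** (Decoupling of frequencies). *Let $V$ have one or two coordinates, each of variance at most $\Lambda$. Suppose that the covariance matrix of $(V_1,\dots,V_n)$ dominates $\Lambda^{-9}\mathbf I$. Put $\vartheta=(1-n^{-2})^{-1}$. Let $\Psi\ge0$ and a bounded function $\psi$ be measurable and satisfy $\mathbb E\Psi(\theta,\vartheta\hat V^\circ(\theta))\le e^{-\psi(\theta)}$ on $\Theta$. Then*
$$\mathbb E\exp\big\{M\langle\log\Psi(\theta,\hat V(\theta))\rangle\big\}\le2e^{-M\langle\psi\rangle}.$$

*Proof.* For $s\in(0,2\omega)$, let $\theta_j=s+(2j-1)\omega$ for $1\le j\le M$. The bands around these points are disjoint. Collect the real and imaginary parts of the $\hat V(\theta_j)$ in a vector $\mathbf z$, and those of the $\hat V^\circ(\theta_j)$ in $\mathbf z^\circ$. Both have dimension at most $4M\le n$.

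For a unit vector $a$, the standard deviation of $a'(\mathbf z-\mathbf z^\circ)$ is at most $(2M\Lambda^{-15})^{1/2}\le\Lambda^{-7}$. If $V$ is white noise, this and (6) give $\operatorname{sd}(a'\mathbf z)\ge1/2$. Since $\mathbf z$ is a fixed linear image of $(V_1,\dots,V_n)$, in general $\operatorname{sd}(a'\mathbf z)\ge\Lambda^{-9/2}/2$. Consequently,
$$\Big|\frac{\operatorname{sd}(a'\mathbf z^\circ)}{\operatorname{sd}(a'\mathbf z)}-1\Big|\le2\Lambda^{-5/2}\le n^{-2}.$$
It follows that
$$\operatorname{Cov}(\mathbf z)\preceq\operatorname{Cov}(\vartheta\mathbf z^\circ)\preceq\vartheta^2(1+n^{-2})^2\operatorname{Cov}(\mathbf z).$$
The density of $\mathbf z$ is thus at most $\{\vartheta(1+n^{-2})\}^n\le2$ times that of $\vartheta\mathbf z^\circ$. By independence of the bands,
$$\mathbb E\prod_{j=1}^M\Psi(\theta_j,\hat V(\theta_j))\,e^{\psi(\theta_j)}\le2.$$
Finally, $M\langle\log\Psi+\psi\rangle$ is the average over $s$ of the logarithm of this product. Jensen's inequality in $s$ completes the proof. $\square$

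**Lemma A.2** (One frequency). *Let $\xi$ be standard complex normal and $a\in\mathbb C$. If $c_0$ is small enough, then:*

*(a) $\mathbb E(|\xi|/|\xi+a|)^\lambda\le e^{1/n}(1+|a|^2/2)^{-\lambda/2}$;*

*(b) $\mathbb E(A+|a+\tau\xi|^2)^{-\lambda/2}\le(A+\tau^2/\pi)^{-\lambda/2}$ for all $A\ge0$ and $\tau>0$.*

*Proof.* (a) We may assume that $x=|a|^2>0$. Put $W=\log|1+a/\xi|$. Averaging over the argument of $\xi$ gives
$$\mathbb EW=\mathbb E\log^+\frac{|a|}{|\xi|}=\frac12\int_0^x\frac{1-e^{-t}}{t}\,dt\ge\frac12\log(1+x).$$

Suppose first that $x\le1$. If $|W|>t$, then $|\xi|$ or $|\xi+a|$ is smaller than $|a|/(e^t-1)$. The density of $\xi$ is at most $1/\pi$, so
$$\mathbb P(|W|>t)\le\min\{1,\ 2x/(e^t-1)^2\}.$$
Integrating this bound gives
$$\mathbb EW^2e^{|W|}\le Cx\log(e/x)\le C(x\log n+1/n).$$
For $\lambda\le1$ we have $e^{-\lambda W}\le1-\lambda W+\lambda^2W^2e^{|W|}$. Hence
$$\log\mathbb Ee^{-\lambda W}\le-\tfrac\lambda2\log(1+x)+Cc_0\lambda x+C\lambda^2/n.$$
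Since $\log(1+x)-\log(1+x/2)\ge x/4$, the claim follows for small $c_0$.

Suppose next that $x>1$, and put $Y=W-\log|a|=\log|1+\xi/a|-\log|\xi|$. The variables $|1+\xi/a|^{\pm1}$ and $|\xi|^{\pm1}$ have means bounded uniformly in $a$. By Cauchy–Schwarz, $\mathbb Ee^{|Y|/2}\le C$. A second-order expansion of $e^{-\lambda Y}$, for $\lambda\le1/4$, gives
$$\log\mathbb Ee^{-\lambda W}\le-\lambda\mathbb EW+C\lambda^2.$$
Now use $\log(1+x)-\log(1+x/2)\ge\log(4/3)$.

(b) By Anderson's inequality we may take $a=0$. The reverse Minkowski inequality and the monotonicity of power means give
$$\{\mathbb E(A+\tau^2|\xi|^2)^{-\lambda/2}\}^{-2/\lambda}\ge A+\tau^2(\mathbb E|\xi|^{-1})^{-2}=A+\tau^2/\pi.\qquad\square$$

**Lemma A.3.** *Under Assumption A1, the variable $R=\exp\{2N\langle\log(1+2\Lambda^{-2}/|\hat\varepsilon|)\rangle\}$ satisfies $\mathbb ER\le C$.*

*Proof.* Apply Lemma A.1 with $\Psi(\theta,z)=(1+2\Lambda^{-2}/|z|)^\lambda$. By (6), $\mathbb E|\hat\varepsilon^\circ|^{-1}\le\sqrt{2\pi\Lambda}$. So we may take $\psi=-6\Lambda^{-3/2}$, and the claim follows because $M\le\Lambda$. $\square$

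**Lemma A.4** (Information available to an oracle). *Under Assumption A1, if $21m\le2M$, then for every $t>0$,*
$$\frac1m\log\det(\mathbf I+t\mathbf\Sigma_m^{-1})\le C\big\langle\log(1+t/f_n)\big\rangle.$$

*Proof.* Cut the circle at the multiples of $\pi/(7m)$ into $14m$ open arcs $I$. Put $\bar f_I=14mF(I)$, and order these numbers as $\bar f_{(1)}\le\bar f_{(2)}\le\cdots$.

For $a\in\mathbb C^m$, let $P(\phi)=\sum_{j=1}^ma_je^{ij\phi}$, so that $a^*\mathbf\Sigma_ma=\int|P|^2dF$. On each arc,
$$\|P\|_{L^2(I)}\le|I|^{1/2}\inf_I|P|+|I|\,\|P'\|_{L^2(I)}.$$
On the whole circle $\|P'\|_{L^2}\le m\|P\|_{L^2}$, and $m|I|<1/2$. Combining the arcs by Minkowski's inequality gives
$$\frac1{14m}\sum_I\inf_I|P|^2\ge\frac{\|a\|^2}{4}.$$
Suppose that $P$ vanishes at the midpoints of the $j-1$ arcs with the smallest $\bar f_I$. Then
$$a^*\mathbf\Sigma_ma\ge\sum_IF(I)\inf_I|P|^2\ge\bar f_{(j)}\|a\|^2/4.$$
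By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $\mathbf\Sigma_m$ is at least $\bar f_{(j)}/4$. Since $F$ is symmetric,
$$\log\det(\mathbf I+t\mathbf\Sigma_m^{-1})\le2\sum_{I\subset(0,\pi)}\log(1+4t/\bar f_I).$$

Let $I'$ be the open middle third of an arc $I\subset(0,\pi)$. As $\omega\le|I|/3$, we have $I'\subset\Theta$, and the band around each point of $I'$ lies in $I$. Hence $\int_{I'}f_\varepsilon^\circ\le2\pi F(I)$. By (6), the average of $f_n$ over $I'$ is at most $6\bar f_I$; in particular $\bar f_I>0$. By Jensen's inequality, the average of $\log(1+t/f_n)$ over $I'$ is at least
$$\log\{1+t/(6\bar f_I)\}\ge\tfrac1{24}\log(1+4t/\bar f_I).$$
Summing over the arcs proves the lemma. $\square$

### A.1. Proof of Theorem 4.1

In case (i), put $u=\mathbf X(\beta-b)$ and $\Psi(\theta,z)=(|z|/|z+\hat u(\theta)|)^\lambda$. Since $2N=\lambda M$,
$$L(b)/L(\beta)=\exp\{M\langle\log\Psi(\theta,\hat\varepsilon(\theta))\rangle\}.$$
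We have $2\vartheta^2f_\varepsilon^\circ\le3f_n$, so Lemma A.2(a) gives
$$\mathbb E\Psi(\theta,\vartheta\hat\varepsilon^\circ)\le e^{1/n}\{1+|\hat u|^2/(3f_n)\}^{-\lambda/2}.$$
By Lemma A.1 and $2e^{M/n}\le3$,
$$\mathbb E\,\frac{L(b)}{L(\beta)}\le3\exp\Big\{-N\Big\langle\log\Big(1+\frac{|\hat u|^2}{3f_n}\Big)\Big\rangle\Big\}. \tag{7}$$

In case (ii), inequality (7) holds conditionally on $\mathbf X$. Write $u=u_0+\tau w$, where $\tau^2=\kappa\|b-\beta\|^2$ and $w$ is white noise independent of $u_0$. Condition on $u_0$ and apply Lemma A.1 to $w$, with
$$\Psi(\theta,z)=\{1+|\hat u_0(\theta)+\tau z|^2/(3f_n(\theta))\}^{-\lambda/2}.$$
Lemma A.2(b) and $f_w^\circ\ge1/2$ give $\mathbb E\Psi(\theta,\vartheta\hat w^\circ)\le\{1+\tau^2/(6\pi f_n)\}^{-\lambda/2}$. Since $6\pi<20$, the right side of (7) has mean at most $6e^{-\mathcal D(b-\beta)}$. $\square$

### A.2. Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

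Let $\mathcal E=\{\|\mathbf X_S\|_F\le\Lambda^2\}$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le k/\Lambda^2\le1/\Lambda$.

Suppose that $\mathcal E$ holds, $b$ is supported on $S$ and $\|b-\beta\|\le\Lambda^{-4}$. Then the transform of $\mathbf X(b-\beta)$ has modulus at most $\Lambda^{-2}$, so $L(b)\ge L(\beta)/R$. Such vectors $b$ have $\pi_S$-measure $\{\Lambda^{-4}/(2B)\}^{|S|}\ge\Lambda^{-6k}$. Thus, on $\mathcal E$,
$$\int L\,d\pi_S\ge\Lambda^{-6k}L(\beta)/R. \tag{8}$$

For a set $\mathcal B$ of parameters, define
$$\mathcal Z(\mathcal B)=\sum_Tq^{|T|-|S|}\int_{\mathcal B}\frac{L(b)}{L(\beta)}\,\pi_T(db).$$
By (8), $\Pi(\mathcal B\mid y)\le\min\{1,R\Lambda^{6k}\mathcal Z(\mathcal B)\}$ on $\mathcal E$. Using $\min(1,x)\le\sqrt x$, Cauchy–Schwarz and Lemma A.3, we obtain
$$\mathbb E\big[1_{\mathcal E}\,\Pi(\mathcal B\mid y)\big]\le C\{\Lambda^{6k}\,\mathbb E\mathcal Z(\mathcal B)\}^{1/2}. \tag{9}$$

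*Theorem 4.2.* Take $\mathcal B=\{T\ne S\}$. By Theorem 4.1 and (4), a model with $|T|\le2k$ contributes at most $6q^{|T\setminus S|+|S\setminus T|}$ to $\mathbb E\mathcal Z(\mathcal B)$. These terms sum to at most $6\{(1+q)^p-1\}\le12pq$. Larger models contribute at most
$$6q^{-k}\sum_{t>2k}(pq)^t\le12pq\,(p^2q)^k\le12pq.$$
The result follows from (9).

*Theorem 4.3.* For the set $\mathcal B$ in the statement, Theorem 4.1 gives
$$\mathbb E\mathcal Z(\mathcal B)\le6(1+q)^pq^{-k}\cdot q^k\Lambda^{-8k}\le6e\Lambda^{-8k}.$$
Apply (9) again.

*Corollary 4.4.* Conditionally on $\mathbf X$, Theorem 4.1 gives $\mathbb E[\int L\,d\Pi/L(\beta)]\le6$. Markov's inequality yields the coverage. On $\mathcal E\cap\{b\in\mathcal C_\alpha\}$, inequality (8) and $\Pi(T=S)\ge q^k/e$ imply
$$1\le C\alpha^{-1}q^{-k}\Lambda^{6k}R\,L(b)/L(\beta).$$
Take square roots and expectations, as in (9). $\square$

### A.3. Proof of Theorem 5.1

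Condition on $\varepsilon$. For $a=1,2$, define the seminorms $\|r\|_{(a)}=(n^{-1}\sum_l|\hat r(\theta_l)|^a)^{1/a}$. Parseval's identity gives $\|r\|_{(2)}^2=\sum_th_t^2r_t^2$. Since $\max_th_t\le C/\sqrt n$,
$$\|r\|_{(1)}\le\|r\|_{(2)}\le C\|r\|/\sqrt n.$$

For the triangular taper, $|H|$ is a multiple of a Fejér kernel of degree less than $n$. Its average over any $n$ equally spaced frequencies therefore equals $\max_th_t$. By the spectral representation, for every column $X_j$ and all complex numbers $|a_l|\le1$,
$$\mathbb E\Big|\frac1n\sum_la_l\hat X_j(\theta_l)\Big|^2\le\sup_\phi\Big(\frac1n\sum_l|H(\phi-\theta_l)|\Big)^2\le\frac Cn. \tag{10}$$

*Step 1: the basic inequality.* Let $\Phi(r)=n^{-1}\sum_l(\sigma^2+|\hat r(\theta_l)|^2)^{1/2}$, and define the nonnegative convex function
$$\Delta(v)=\Phi(\varepsilon+\mathbf Xv)-\Phi(\varepsilon)-\nabla\Phi(\varepsilon)'\mathbf Xv.$$
By (10), each $\nabla\Phi(\varepsilon)'X_j$ is centered Gaussian with variance at most $C/n$. Hence $\|\mathbf X'\nabla\Phi(\varepsilon)\|_\infty\le\mu/2$ with probability at least $1-1/p$. On this event, optimality in (5) shows that $v=\beta-\tilde\beta$ satisfies
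$$\Delta(v)\le\tfrac{3\mu}2\|v_S\|_1-\tfrac\mu2\|v_{S^c}\|_1.$$
In particular,
$$\|v\|_1\le4\sqrt k\|v\|,\qquad\Delta(v)\le\tfrac32\mu\sqrt k\|v\|. \tag{11}$$

*Step 2: a uniform lower bound.* Since $\|\varepsilon\|_{(2)}\le C\sigma$, the set $Q=\{l:|\hat\varepsilon(\theta_l)|\le C'\sigma\}$ has at least $n/2$ elements for a suitable $C'$. Put
$$\Gamma(r)=\frac1n\sum_{l\in Q}\min\{|\hat r(\theta_l)|,1\}.$$
This function is 1-Lipschitz for $\|\cdot\|_{(1)}$. We claim that, with probability at least $1-2/p$,
$$\Gamma(\mathbf Xz/\sqrt\kappa)\ge c\quad\text{for all unit vectors }z\text{ with }\|z\|_1\le4\sqrt k. \tag{12}$$

First fix $\bar z$ with $\|\bar z\|\ge1/2$. In law, $\mathbf X\bar z/\sqrt\kappa=u+w/2$, with $w$ white noise independent of $u$. The real or the imaginary part of each $\hat w(\theta_l)$ has variance at least $1/2$. Thus $\mathbb E[\Gamma(u+w/2)\mid u]\ge c_1$ for an absolute constant $c_1>0$. By Gaussian concentration, $\Gamma(\mathbf X\bar z/\sqrt\kappa)\ge c_1/2$ except with probability $e^{-cn}$.

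Let $\mathcal N$ be the set of averages of $k_1=\lceil C_2k/\kappa\rceil$ vectors from $\{0,\pm4\sqrt k\,e_1,\dots,\pm4\sqrt k\,e_p\}$. It has at most $(2p+1)^{k_1}$ elements. With probability at least $1-1/p$, the preceding bound therefore holds for all $\bar z\in\mathcal N$ of norm at least $1/2$.

Next, $\mathbb E\|X_j\|_{(2)}^2\le1$, so $\mathbb P(\|X_j\|_{(2)}\le2)\ge3/4$. By (10) and duality, $\operatorname{Cov}(X_j)^{1/2}$ maps the Euclidean unit ball into a $\|\cdot\|_{(1)}$-ball of radius $C/\sqrt n$. The Gaussian isoperimetric inequality and a union bound now show that, with probability at least $1-1/p$, we can write $\mathbf X=\mathbf U+\mathbf V$ with
$$\max_j\|U_j\|_{(2)}\le2,\qquad\max_j\|V_j\|_{(1)}\le C\sqrt{\log p/n}.$$

We finish with Maurey's sampling argument. A vector $z$ as in (12) is the mean of a random element of $\{0,\pm4\sqrt k\,e_j\}$. Averaging $k_1$ independent copies shows that some $\bar z\in\mathcal N$ satisfies
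$$\|z-\bar z\|^2+\|\mathbf U(z-\bar z)\|_{(2)}^2\le80k/k_1.$$
Since $\kappa\le1$, we get $\|\bar z\|\ge1/2$ for large $C_2$. Also $\|z-\bar z\|_1\le8\sqrt k$, so
$$\kappa^{-1/2}\|\mathbf X(z-\bar z)\|_{(1)}\le\sqrt{80/C_2}+C\sqrt{k\log p/(\kappa n)}\le c_1/4,$$
if first $C_2$ and then the constant in the sample size condition are large. This proves (12).

*Step 3: conclusion.* On the disc $|z|\le(C'+1)\sigma$ in $\mathbb C$, the Hessian of $(\sigma^2+|z|^2)^{1/2}$ is at least $c/\sigma$. Hence, for every $v$,
$$\Delta(v)\ge\frac c{\sigma n}\sum_{l\in Q}\min\{|\widehat{\mathbf Xv}(\theta_l)|,\sigma\}^2.$$
Assume that $v=\beta-\tilde\beta\ne0$, and let $t=\min\{1,\sigma/(\sqrt\kappa\|v\|)\}$. By Cauchy–Schwarz, (12), convexity and (11),
$$c\kappa t^2\|v\|^2/\sigma\le\Delta(tv)\le t\Delta(v)\le\tfrac32\mu\sqrt k\,t\|v\|.$$
Thus $t\|v\|\le C(\sigma/\kappa)\sqrt{k\log p/n}$. The sample size condition makes this smaller than $\sigma/\sqrt\kappa$, which forces $t=1$. $\square$

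### A.4. Proof of Theorem 6.1

Assumption A3(ii) holds. Put
$$\mathcal I(t)=\tfrac12\log\det(\mathbf I+Kt^2\mathbf\Sigma_m^{-1}).$$
Both sample size conditions imply $21m\le2M$. By Lemma A.4 and the inequality $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$,
$$\mathcal D(v)\ge c\,\frac{N\kappa}{mK}\,\mathcal I(3\|v\|). \tag{13}$$

Consider the experiment with $m$ observations and a random coefficient $\beta^*$ lying within distance $t$ of a fixed vector $\beta_0$. The covariance matrix of $y-\mathbf X\beta_0$ is at most $\mathbf\Sigma_m+Kt^2\mathbf I$. Conditioning reduces entropy, and the Gaussian law maximizes it for a given covariance. So the mutual information between $\beta^*$ and $(\mathbf X,y)$ is at most $\mathcal I(t)$. By Fano's inequality, if an oracle identifies each of $\mathsf m$ such vectors with probability at least $3/4$, then
$$\mathcal I(t)\ge\tfrac34\log\mathsf m-\log2. \tag{14}$$

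(a) There are at least $p^{k/2}$ subsets of size $k$. At most $2^kp^{k/4}$ of them are at Hamming distance less than $k/2$ from a given one. A greedy choice gives at least $(p^{1/4}/2)^k$ subsets at mutual distance at least $k/2$. Scale their indicator vectors to have norm $3\delta$. They are then more than $2\delta$ apart, so the oracle identifies them.

By (14), $\mathcal I(3\delta)\ge ck\log p$. By (13), $\|v\|\ge\delta$ implies $\mathcal D(v)\ge k\log p+8k\ell$. Apply Theorem 4.3.

(b) For $1\le j\le k$, fix $k-j$ active coordinates and let the other $j$ vary. This gives $\binom{p-k+j}{j}\ge(p/k)^j\ge p^{j/2}$ vectors at distance $s\sqrt j$ from a common point. By (14), $\mathcal I(s\sqrt j)\ge cj\log p$.

If $b$ vanishes on $j$ coordinates of $S$, then $\|b-\beta\|\ge s\sqrt j$. So (13) gives $\mathcal D(b-\beta)\ge2j(3\log p+8k\ell)$, which is (4). Apply Theorem 4.2. $\square$

### A.5. Proof of Theorem 6.2

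Let $\chi_j,\xi_j$, for $1\le j\le m$, be independent standard complex normal variables, and let $w$ be independent white noise. With $\phi_j=2\pi j/(2m+1)$, set
$$x_t=\operatorname{Re}\sum_{j=1}^m\chi_je^{it\phi_j},\qquad\varepsilon_t=w_t+\operatorname{Re}\sum_{j=1}^m\sqrt{s_j}\,\xi_je^{it\phi_j}.$$
Put $L_0=\lfloor\frac12\log_4m\rfloor$. The family $\mathcal F$ consists of all choices $s_j\in\{4^{-1},\dots,4^{-L_0}\}$ with $\sum_j1/s_j\ge mL_0^2/2$.

(a) The eigenvalues of $\mathbf\Sigma_n$ lie in $[1,n(1+m/8)]$.

(b) One period of data determines $\chi_j$ and $Y_j=\beta\chi_j+\eta_j$. The $\eta_j$ are independent and circular, with variances $s_j+4/(2m+1)\le2s_j$. Weighted least squares with weights $1/s_j$, and therefore also GLS, has conditional variance at most $(\sum_j|\chi_j|^2/s_j)^{-1}$. Since $1/s_j\le\sqrt m$, Chebyshev's inequality shows that this is at most $4/(mL_0^2)$ with probability tending to one, uniformly over $\mathcal F$. Take $\delta=4/(L_0\sqrt m)$.

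(c) Removing $w$ can only help an estimator, since independent noise can be added back. Without $w$, the entire infinite record is a function of the pairs $(\chi_j,\beta\chi_j+\sqrt{s_j}\xi_j)$.

Draw the $s_j$ independently, with $\mathbb P(s_j=4^{-l})=a\,l\,4^{-l}$ for $1\le l\le L_0$. The normalizing constant satisfies $9/4\le a\le4$. Then $\mathbb E(1/s_j)\ge L_0^2$, and by Chebyshev's inequality the draw belongs to $\mathcal F$ with probability tending to one.

Under this mixture, $\sqrt{s_j}\xi_j$ has density
$$\varphi(z)=\frac a\pi\sum_{l=1}^{L_0}l\,e^{-4^l|z|^2}.$$
On the annulus $2^{-l-1}<|z|\le2^{-l}$, with $1\le l\le L_0$, we have $\varphi\ge cl^2$ and $|\nabla\varphi|\le Cl2^l$. The same bounds hold with $l=L_0$ on the remaining inner disc. For $|z|>1/2$, we have $\varphi\ge ce^{-4|z|^2}$ and $|\nabla\varphi|\le C|z|e^{-4|z|^2}$. Each of these regions contributes $O(1)$ to the Fisher information, so
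$$\int|\nabla\varphi|^2/\varphi\le CL_0.$$

The squared Hellinger distance between the mixture experiments at $\beta=0$ and $\beta=\beta_1$ is therefore at most $CmL_0\beta_1^2$. For $\beta_1=c/\sqrt{mL_0}$, their total variation distance is at most $1/10$. Under one of the two, any estimator errs by at least $\beta_1/2$ with probability at least $9/20$. For large $m$, the same error has probability at least $1/3$ under some member of $\mathcal F$. Finally, $\beta_1\asymp\delta\sqrt{\log m}$. $\square$

### A.6. Proof of Theorem 7.1

Constants depend only on $d$ and $K$, and $n$ is large. Each error series satisfies the eigenvalue bounds of Assumption A1, so (6) and Lemma A.3 apply to it. By Assumption B1 and a Neumann series, $\mathcal A^{-1}$ is analytic with norm at most $2K$ on a disc $|z|\le\varrho$, where $\varrho=\varrho(d,K)>1$.

Fix a row $i$, and let $F$ and $f_n$ refer to $\varepsilon_i$. Fix coefficients $b=(b_1,\dots,b_d)$ with $\|b\|\le2B$, and define
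$$a(z)=e_i-\sum_lb_lz^l,\qquad\mathbf g(z)'=a(z)'\mathcal A(z)^{-1},\qquad g=\mathbf g_i.$$
The residual series $r$ is obtained by passing the error vector through the filter $\mathbf g$. It is the sum of $\varepsilon_i$ filtered by $g$ and a series $u$ independent of $\varepsilon_i$. The spectral measure of $u$ dominates
$$K^{-1}\|\mathbf g_{-i}(e^{-i\phi})\|^2\,d\phi/2\pi. \tag{15}$$
We have $g(0)=1$ and $\|\mathbf g\|\le C$ on $|z|\le\varrho$. The filter coefficients thus decay geometrically, and $\operatorname{Var}(r_t)\le C$. Likewise, $\operatorname{Var}(X_j^t)\le C$ for every $j$.

Let $\mathcal J\subseteq S_i$ be the set of parents on which all lags of $b$ vanish. Steps 1–3 will show that
$$\mathbb E\,\frac{\mathcal L^+(r)}{\mathcal L(\varepsilon_i)}\le C\exp(-cN|\mathcal J|s^2). \tag{16}$$

*Step 1: decoupling.* Let $\tau=\Lambda^{-3}$ and $r^\tau=r+\tau w$, with $w$ independent white noise. The map $z\mapsto\log(|z|+\Lambda^{-2})$ is $\Lambda^2$-Lipschitz, $\mathbb E|\hat w|\le1$ and $2N\le\Lambda$. Jensen's inequality therefore gives
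$$\mathcal L^+(r)\le e\,\mathbb E_w\mathcal L^+(r^\tau)\le e\,\mathbb E_w\mathcal L(r^\tau).$$

We check that Lemma A.1 applies to $(\varepsilon_i,r^\tau)$. If $\alpha'\varepsilon_i+\gamma'r^\tau$ has variance one, then $\|\gamma\|\le\Lambda^3$. Since $\operatorname{Cov}(r^\tau)\preceq\Lambda\mathbf I$, also $\Lambda^{-1/2}\|\alpha\|\le1+\Lambda^{1/2}\|\gamma\|$. Hence $\|\alpha\|^2+\|\gamma\|^2\le\Lambda^9$, as required.

Regress the band coefficient of $r^\tau$ on that of $\varepsilon_i$. It equals $\bar g(\theta)\hat\varepsilon_i^\circ(\theta)+\eta$, where
$$\bar g(\theta)=\frac1{f^\circ_{\varepsilon_i}(\theta)}\int_{[\theta-\omega,\theta+\omega)}g(e^{-i\phi})\,|H(\phi-\theta)|^2\,dF(\phi)$$
is a weighted average of $g$ over the band. The remainder $\eta$ is circular Gaussian, independent of $\hat\varepsilon_i^\circ(\theta)$, and has variance at least $f_u^\circ+\tau^2/2$.

Apply Lemma A.2(a) given $\eta$, and then Lemma A.2(b). This yields
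$$\mathbb E\Big(\frac{|\hat\varepsilon_i^\circ|}{|\bar g\hat\varepsilon_i^\circ+\eta|}\Big)^\lambda\le e^{1/n}(|\bar g|^2+\rho)^{-\lambda/2},\qquad\rho=\frac{f_u^\circ+\tau^2/2}{2\pi f_n}\ge\Lambda^{-8}.$$
The case $\bar g=0$ follows from Fatou's lemma. The ratio is unchanged by the scaling $\vartheta$, so Lemma A.1 gives
$$\mathbb E\,\frac{\mathcal L^+(r)}{\mathcal L(\varepsilon_i)}\le C\exp\{-N\langle\log(|\bar g|^2+\rho)\rangle\}. \tag{17}$$

*Step 2: feedback costs only a constant.* We use a standard consequence of Jensen's formula and the Borel–Carathéodory inequality (Montgomery and Vaughan (2007), Section 6.1). If $g$ is analytic and bounded by $C$ on $|z|\le\varrho$ and $g(0)=1$, then there are at most $C'$ nonzero points $z_j$ such that
$$|g'(z)/g(z)|\le C'+\sum_j|z-z_j|^{-1}\qquad\text{for }|z|=1,$$
where $C'$ depends only on $C$ and $\varrho$.

Let $\mathrm{dist}(\theta)$ be the circular distance from $\theta$ to the set $\{0,\pi\}\cup\{-\arg z_j\}$. Then $|g'/g|(e^{-i\theta})\le C/\mathrm{dist}(\theta)$. For a large constant $C_3$, put
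$$G=\{\theta\in(0,\pi):\mathrm{dist}(\theta)\ge C_3\omega\}\subset\Theta.$$
Its complement in $(0,\pi)$ has measure at most $C\omega$. For $\theta\in G$ and $|\phi-\theta|\le\omega$,
$$\Big|\frac{g(e^{-i\phi})}{g(e^{-i\theta})}-1\Big|\le\frac{C\omega}{\mathrm{dist}(\theta)}\le\frac12.$$
The same bound holds with the average $\bar g(\theta)$ in the numerator, however irregular $F$ is.

The function $g$ has real Taylor coefficients and $g(0)=1$. Jensen's formula therefore gives $\int_0^\pi\log|g(e^{-i\theta})|\,d\theta\ge0$. Since $|g|\le C$, it follows that
$$\int_G\log|\bar g|^2\ge-C\omega-C\omega\int_G\frac{d\theta}{\mathrm{dist}(\theta)}\ge-C\omega\log n.$$
On $G$ we have $\log(|\bar g|^2+\rho)\ge\log|\bar g|^2+\log(1+c\rho)$. On $\Theta\setminus G$ we have $\log(|\bar g|^2+\rho)\ge-C\log n$. As $N\omega\log n\le C$, we conclude that
$$N\langle\log(|\bar g|^2+\rho)\rangle\ge\frac N\pi\int_G\log(1+c\rho)-C. \tag{18}$$
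This proves (16) when $\mathcal J$ is empty.

*Step 3: omitted parents are detected.* For $|z|=1$, let $\mathbf v=a-g\,\mathcal A_{i\cdot}$. The identity $a'=\mathbf g'\mathcal A$ gives $\|\mathbf v\|\le C\|\mathbf g_{-i}\|$. For $j\in\mathcal J$ we have $a_j=0$, and hence $a_i\mathcal A_{ij}=\mathbf v_i\mathcal A_{ij}-\mathcal A_{ii}\mathbf v_j$. With $z=e^{-i\phi}$, it follows that
$$Q(\phi):=\sum_{j\in\mathcal J}|a_i(z)\mathcal A_{ij}(z)|^2\le C\|\mathbf g_{-i}(z)\|^2.$$

Let $\mathsf M(P)$ be the geometric mean of $|P|$ on the unit circle. It is multiplicative and is at most the normalized $L^2$ norm of $P$. It is at least $|P(0)|$ and, for $P$ of degree at most $d$, at least $2^{-d}$ times the Euclidean norm of the coefficients. Since $a_i(0)=1$, the mean of $Q$ is at least $4^{-d}|\mathcal J|s^2$.

The function $Q$ is an even trigonometric polynomial of degree at most $2d$. By Bernstein's inequality, it is at least half its maximum on a subinterval of $[0,\pi]$ of length $1/(4d)$. By (15) and (6), $f_u^\circ\ge c|\mathcal J|s^2$ on a subset of $G$ of measure at least $1/(8d)$. Since $\int_0^\pi f_n\le\pi K$, Jensen's inequality on that subset gives
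$$\int_G\log(1+c\rho)\ge c\log(1+c|\mathcal J|s^2)\ge c'|\mathcal J|s^2.$$
The last step uses $|\mathcal J|s^2\le B^2$. Together with (17) and (18), this proves (16).

*Step 4: summation over models.* The signal condition implies $k\le n$ and $\log p\le n$. Let $\mathcal E$ be the event that every observed $|X_j^t|$ is at most $n$. Gaussian tail bounds give $\mathbb P(\mathcal E)\to1$.

The true model for row $i$ has at most $2dk$ coefficients, and on $\mathcal E$ its design matrix has Frobenius norm at most $\Lambda^2$. Within distance $\Lambda^{-4}$ of the true coefficients, the residual satisfies $|\hat r|+\Lambda^{-2}\le|\hat\varepsilon_i|+2\Lambda^{-2}$. Hence $\mathcal L^+(r)\ge\mathcal L(\varepsilon_i)/R$ there. The derivation of (9) therefore applies, with $2dk$ in place of $k$ and $\mathcal L(\varepsilon_i)$ in place of $L(\beta)$.

Since $N\asymp n/\log^2n$, the signal condition makes the right side of (16) at most $Cq^{2|\mathcal J|}$. Summing over models as in Section A.2 gives $\mathbb E\mathcal Z(T_i\ne S_i)\le Cpq$. Thus
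$$\mathbb E\big[1_{\mathcal E}\,\Pi(T_i\ne S_i\mid X)\big]\le C(\Lambda^{12dk}pq)^{1/2}\le\frac{C}{pn^2}.$$
Summing over the $p$ rows completes the proof. $\square$
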